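# Multistage Stochastic Steiner Trees with Few Terminals and Bounded Cost Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Steiner tree problem on an explicitly given scenario tree of any depth, parameterized by the total number $t$ of terminals. Edges bought early need not be connected. We assume that the cost functions after the first stage are proportional to each other up to a factor $\kappa$; the usual inflation models have $\kappa=1$. We solve an instance $I$ exactly in time $2^{\mathrm{poly}(\kappa t)}|I|^{O(\kappa t\log \kappa t)}$ on undirected graphs and in time $2^{\mathrm{poly}(\kappa t)}|I|^{O(\kappa t^2\log \kappa t)}$ on directed graphs. Even for $\kappa=1$, the exponents of $|I|$ cannot be lowered to $t^{1-\varepsilon}$ and $t^{2-\varepsilon}$, respectively, unless the Satisfiability Hypothesis of Stearns and Hunt fails. The problem is W[1]-hard already for two equally likely scenarios with uniform inflation. Without a bound on $\kappa$, it is NP-hard for $t=2$.

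## 1 Introduction

The Steiner tree problem asks for a cheapest subgraph that connects $t$ given terminals to a root. The algorithm of Dreyfus and Wagner [6] solves it in time $3^t n^{O(1)}$ on graphs with $n$ vertices, and it carries over to directed graphs. If arbitrary pairs of vertices have to be connected in a directed graph, time $n^{O(t)}$ still suffices, as shown by Feldman and Ruhl [7]. Feldmann and Marx [8] explained such results by the small treewidth of optimal solutions.

Networks are often built before their customers are known. In the two-stage stochastic Steiner tree problem, some edges are bought today. Then a random scenario reveals the terminals and new prices, and the network is completed. In the multistage problem (MSSTP), information arrives in several steps, and edges can be bought after each of them. The goal is to minimize the expected cost.

Approximation algorithms are known for two stages with uniform inflation [11], for two stages with one cost function per stage [9], for the variant without a root [10], and for many stages with inflation factors [12,14]. Bomze et al. [2] solve the two-stage problem by branch-and-cut.

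Kurz, Mutzel, and Zey [16] showed that the two-stage problem is fixed-parameter tractable in the total number $t$ of terminals, provided that the first-stage edges must form a tree containing the root. Their algorithm handles directed and undirected graphs in the same time. The restriction on the first stage changes the problem, since an unrestricted optimum may buy scattered edges [22]. We are not aware of an earlier algorithm for the unrestricted problem that is polynomial for every fixed $t$.

We determine the complexity of the unrestricted problem up to lower-order factors in the exponent. First-stage costs are arbitrary. All later cost functions must agree, after scaling, up to a factor $\kappa$, called the *spread*. We say that an algorithm has *exponent* $\beta$ if it runs in time $2^{(\kappa t)^{O(1)}}|I|^{O(\beta)}$. The table summarizes Theorems 1 and 2.

| Graph | Stages | Exponent achieved | Exponent excluded | Excluded already for |
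|---|---|---|---|---|
| undirected | any number | $\kappa t\log\kappa t$ | $t^{1-\varepsilon}$ | two stages, proportional costs |
| directed | two | $\kappa t\log\kappa t$ | $t^{1-\varepsilon}$ | proportional costs |
| directed | any number | $\kappa t^2\log\kappa t$ | $t^{2-\varepsilon}$ | proportional costs; also three stages with $\kappa=2$ |

Thus, for fixed $\kappa\ge2$, direction and a third stage together square the exponent, although neither does so alone. We also prove W[1]-hardness, and NP-hardness for $t=2$ if $\kappa$ is unbounded.

The excluded exponents assume the Satisfiability Hypothesis (SH) [21] in the following form: there is no $\varepsilon>0$ such that 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon})}$. We avoid the stronger Exponential Time Hypothesis, whose refutation has been announced; see [19].

We follow the strategy of [8] and bound the width of an optimal solution. For undirected graphs, an exchange argument shows that optimal solutions have linear growth. Campbell et al. [3] proved that linear growth bounds the treewidth, with a quadratic loss, and Chen et al. [4] applied this to graphs covered by almost shortest paths. We use the region growing method of Leighton and Rao [17] instead. Directed graphs need a different exchange argument, which uses the nesting of the scenarios. Hardness results for other problems in which several trees or paths share edges appear in [13,15].

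## 2 Definitions

Let $G=(V,E)$ be a simple directed or undirected graph with $n$ vertices and a root $r$. Paths in directed graphs are directed. Logarithms are binary.

A *scenario tree* is a rooted tree whose nodes are called *scenarios*. Its root $0$ is the first stage, and its number of levels is the number of *stages*. Every scenario counts as its own ancestor. A scenario $u$ has a probability $p^u>0$, edge costs $c^u:E\to\mathbb Q_{\ge0}$, and terminals $T^u\subseteq V\setminus\{r\}$. We have $p^0=1$ and $T^0=\emptyset$, and the probability of an inner scenario is the sum of those of its children. We write $\bar c^u=p^uc^u$ for the *weighted costs*.

A solution of MSSTP buys a set $F^u\subseteq E$ in each scenario $u$. Let $F^{\le u}$ be the union of these sets over the ancestors of $u$. It must contain a path from $r$ to every terminal in $T^u$. We minimize $\sum_u\bar c^u(F^u)$. We put $t=\sum_u|T^u|$ and assume that $t\ge2$. Feasibility is easy to test, so the algorithm may assume it.

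An instance has *spread at most* $\kappa$ if there are lengths $\ell:E\to\mathbb Q_{\ge0}$ and positive rationals $a_u$ such that

$$a_u\ell(e)\le\bar c^u(e)\le\kappa a_u\ell(e)\qquad\text{for all } e\in E,\ u\ne0 .$$

The integer $\kappa\ge1$ is given to the algorithm. Costs are *proportional* if every $c^u$ is a positive multiple of $c^0$. Proportional costs have spread 1, and so does the model of [9].

It is convenient to describe solutions by paths. We number the pairs $(u_i,z_i)$ with $z_i\in T^{u_i}$ from 1 to $t$ and call them *requests*. For an edge $e$ and a set $S$ of requests, let

$$f_e(S)=\min\Big\{\sum_{u\in U}\bar c^u(e)\ :\ U\text{ contains an ancestor of }u_i\text{ for each }i\in S\Big\}.$$

This function is monotone and subadditive. It can be evaluated in one bottom-up pass over the scenario tree.

A *routing* consists of an $r$–$z_i$ path $P_i$ for each request $i$. Its cost is $\sum_ef_e(\{i:e\in P_i\})$, and its *network* is $H=\bigcup_iP_i$. Each routing is contained in a solution of the same cost, and each solution contains a routing of no greater cost. It therefore suffices to find an optimal routing.

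For $Y\subseteq E(H)$, the *boundary* $\partial Y$ consists of the vertices incident with both $Y$ and $E(H)\setminus Y$. The network has *branchwidth* at most $w$ if $E(H)$ can be split recursively into two nonempty parts, down to single edges, such that every part has at most $w$ boundary vertices.

## 3 Solving MSSTP

We show that some optimal routing has small branchwidth. A dynamic program then finds an optimal routing.

### 3.1 Preparations

In a *unit instance*, nothing may be bought in scenario 0, and $a_u\le\bar c^u(e)\le\kappa a_u$ holds for all $e$ and all $u\ne0$. The following reduction is used only in the analysis.

**Lemma 1.** For every instance $I$ of spread at most $\kappa$, there is a unit instance on a subdivision of $G$, with the same scenario tree and requests, all of whose optimal routings are subdivisions of optimal routings of $I$.

*Proof.* Let $F^0$ be the first stage of an optimal solution. Set $\ell$ and all later costs to zero on $F^0$, and forbid purchases in scenario 0. Call the result $I_0$. Its optimum is at most $\mathrm{OPT}(I)-c^0(F^0)$, and every routing costs at most $c^0(F^0)$ more in $I$ than in $I_0$. Hence optimal routings of $I_0$ are optimal for $I$.

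Now add a rational $\eta>0$ to each length and $a_u\eta$ to each $\bar c^u(e)$. The spread inequalities remain valid. There are finitely many routings, so for small $\eta$ every optimal routing of the new instance is optimal for $I_0$.

Finally, let $N$ be a common denominator of the new lengths. Replace each edge $e$ by a path of $N\ell(e)$ edges, each of weighted cost $\bar c^u(e)/\ell(e)$. This multiplies the cost of every routing by $N$. ∎

The numbers $a_u$ may differ by arbitrarily large factors. The next lemma eliminates them from our estimates.

**Lemma 2.** Let $\alpha_1\ge\dots\ge\alpha_k>0$. If $\sum_{j\ge J}\alpha_jy_j\le0$ for all $J=1,\dots,k$, then $\sum_jy_j\le0$.

*Proof.* Multiply the $J$-th inequality by $1/\alpha_J-1/\alpha_{J-1}\ge0$, where $1/\alpha_0:=0$, and add. ∎

In a digraph $D$, possibly with parallel arcs, let $d(x,y)$ be the least number of arcs on an $x$–$y$ path. Put

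$$B^+(v,R)=\{x:d(v,x)\le R\},\qquad B^-(v,R)=\{x:d(x,v)\le R\},$$

and $B(v,R)=B^+(v,R)\cap B^-(v,R)$. A vertex set $X$ has *diameter* at most $\Delta$ if $d(x,y)\le\Delta$ for all $x,y\in X$. The sets of arcs leaving and entering a vertex set $A$ are $\delta^+(A)$ and $\delta^-(A)$.

We call $D$ *$\lambda$-narrow* if it has the following two properties.

- **(N1)** Every vertex set $A$ satisfies $|\delta^+(A)|\le|\delta^-(A)|+\lambda$.
- **(N2)** For every vertex $v$ and integer $R\ge1$, there is a set $U\supseteq B(v,R)$ with $|\delta^-(U)|\le\lambda$ that spans at most $\lambda R$ arcs.

In Sections 3.2 and 3.3, we fix an optimal routing $P_1,\dots,P_t$ of a unit instance. Distances refer to its network $H$.

### 3.2 Undirected Graphs

**Lemma 3.** If $G$ is undirected, every set $X$ of diameter at most $\Delta$ spans at most $\kappa t\Delta$ edges of $H$. Replacing each edge of $H$ by two opposite arcs yields an $8\kappa t$-narrow digraph.

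*Proof.* Let $\alpha_i$ be the least $a_u$ over the ancestors $u\ne0$ of $u_i$. Then $\alpha_i\le f_e(\{i\})\le\kappa\alpha_i$ for every edge $e$. Renumber the requests so that $\alpha_1\ge\dots\ge\alpha_t$. Assign each edge of $H[X]$ to the first request that uses it, and let $m_i$ be the number of edges assigned to $i$.

Fix $J$. From every $P_i$ with $i\ge J$ that meets $X$, remove the part between its first and its last vertex in $X$. Every edge assigned to a request $i\ge J$ loses all its users. By monotonicity, we save at least $\sum_{i\ge J}\alpha_im_i$.

Close each gap by a path of at most $\Delta$ edges. By subadditivity, this costs at most $\sum_{i\ge J}\kappa\alpha_i\Delta$. The resulting walks contain a routing, so optimality gives $\sum_{i\ge J}\alpha_i(m_i-\kappa\Delta)\le0$. Lemma 2 proves the first claim.

Property (N1) holds by symmetry. For (N2), note that $B(v,2R)$ spans at most $4\kappa tR$ edges. The cuts around the balls $B(v,\rho)$ with $R\le\rho<2R$ are disjoint sets of these edges. One of them has at most $4\kappa t$ edges, and we take its ball as $U$. ∎

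### 3.3 Directed Graphs

A directed path can leave a set of small diameter by a single arc and return after a long detour. Other requests may need this detour, so we cannot simply remove it. We have to bound the number of such detours.

An *excursion* of a path $P$ from a set $X$ is a subpath between two consecutive visits of $P$ to $X$. It may be a single arc. We write $|\xi|$ for the number of arcs of an excursion $\xi$. The path $P$ is *$\gamma$-taut* if, for every integer $\Delta\ge1$ and every set $X$ of diameter at most $\Delta$, its excursions from $X$ satisfy

$$\sum_\xi\min\{|\xi|,\Delta\}\le\gamma\Delta .$$

**Lemma 4.** If $G$ is directed, every path of the routing is $5\kappa t$-taut.

*Proof.* Let $(F^u)$ be an optimal solution with $P_i\subseteq F^{\le u_i}$ for all $i$. Fix a path $P$ of the routing and a set $X$ of diameter at most $\Delta$. Let $v_1,\dots,v_k$ be the ancestors of the scenario of $P$ other than 0, from top to bottom. Put $\alpha_j=\min\{a_{v_1},\dots,a_{v_j}\}$. Removing an arc from $F^{v_j}$ saves at least $\alpha_j$, and any arc can be added to $F^{\le v_j}$ at cost at most $\kappa\alpha_j$.

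The *level* of an arc of $P$ is the least $j$ such that $F^{v_j}$ contains it. The level $j_i$ of a request $i$ is the largest $j$ such that $v_j$ is an ancestor of $u_i$, or 0 if there is none. Let $t_j$ be the number of requests of level $j$.

An excursion of $P$ is *$j$-usable* if at most $\Delta$ of its arcs have level greater than $j$. It is then $j'$-usable for all $j'\ge j$. Every excursion is $k$-usable.

Consider a request $i$ with $j_i\ge1$ whose path contains an arc of some $j_i$-usable excursion. Let $e_i$ and $e_i'$ be the first and the last such arc on $P_i$. We *mark* the excursions $\xi_i$ and $\xi_i'$ that contain them. In total, at most $2t$ excursions are marked. Let $Y_j$ be the set of level-$j$ arcs on unmarked $j$-usable excursions.

Fix $J$, and remove $Y_j$ from $F^{v_j}$ for every $j\ge J$. A request $i$ can lose its path only if $P_i$ contains an arc of some $Y_j$ with $J\le j\le j_i$. This arc lies on a $j_i$-usable excursion, so $e_i$ and $e_i'$ exist. We serve the request by the following walk.

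1. Follow $P_i$ to the tail of $e_i$.
2. Follow $\xi_i$ to its end, which lies in $X$.
3. Take a path of at most $\Delta$ arcs to the start of $\xi_i'$.
4. Follow $\xi_i'$ to the head of $e_i'$.
5. Follow the rest of $P_i$.

Parts 1 and 5 contain no arc of a $j_i$-usable excursion, so they still belong to $F^{\le u_i}$. Marked excursions have lost nothing, so their arcs of level at most $j_i$ still belong to $F^{\le u_i}$ as well. Hence at most $3\Delta$ arcs of the walk are missing. We add them to $F^{\le v_{j_i}}$ at cost at most $3\kappa\Delta\alpha_{j_i}$.

The repaired solution is feasible. By optimality,

$$\sum_{j\ge J}\alpha_j\big(|Y_j|-3\kappa\Delta t_j\big)\le0\qquad\text{for every }J .$$

Lemma 2 yields $\sum_j|Y_j|\le3\kappa t\Delta$.

Let $\xi$ be unmarked, and let $j\ge1$ be least such that $\xi$ is $j$-usable. All its arcs of level at least $j$ lie in $Y_1\cup\dots\cup Y_k$. If $j=1$, these are all its arcs. Otherwise there are more than $\Delta$ of them, because $\xi$ is not $(j-1)$-usable. So the unmarked excursions contribute at most $3\kappa t\Delta$ to $\sum_\xi\min\{|\xi|,\Delta\}$. The marked ones contribute at most $2t\Delta$. ∎

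With two stages, we can save a factor of $t$.

**Lemma 5.** If $G$ is directed and there are two stages, $H$ is the union of at most $2t$ paths that are $\kappa$-taut.

*Proof.* In a unit instance with two stages, the scenarios do not interact. The paths of scenario $u$ therefore form a cheapest arborescence that connects $r$ to $T^u$, and its leaves are terminals. Cutting it at terminals and branching vertices gives at most $2|T^u|$ paths.

An $x$–$y$ subpath of one of these paths can be replaced by any $x$–$y$ path without losing feasibility. Hence it has at most $\kappa\,d(x,y)$ arcs. Apply this to the subpath between the first and the last visit to $X$. ∎

**Lemma 6.** Let $H$ be the union of $q$ paths that are $\gamma$-taut, where $\gamma\ge1$. Let $D$ contain a separate copy of an arc for each of these paths that uses it. Then $D$ is $14\gamma q$-narrow.

*Proof.* A path leaves a set at most once more than it enters it. This gives (N1).

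For (N2), let $X=B(v,2R)$, which has diameter at most $4R$. We choose $U$ among the sets $U_\rho=B(v,\rho)$ with $R\le\rho<2R$. An arc inside $X$ is an excursion of its path, so $X$ spans at most $4\gamma qR$ arcs of $D$.

Consider an arc by which one of the paths enters $U_\rho$. Either its head is the first vertex of the path in $X$, or it is the last arc of an excursion $\xi$ from some $x$ to some $y\in U_\rho$. In the second case, one of the following holds.

- $x\notin B^-(v,\rho)$. Then $d(y,v)\le\rho<d(y,v)+|\xi|$, which allows at most $|\xi|$ values of $\rho$.
- $x\notin B^+(v,\rho)$. For fixed $\rho$, the number of such excursions is at most one more than the number of excursions that start in $B^+(v,\rho)$ and end outside it. An excursion $\xi'$ does the latter for at most $|\xi'|$ values of $\rho$.
- $x\in U_\rho$. Then $\xi$ has an inner vertex. This vertex lies in $B(v,\rho+|\xi|)$ but not in $X$. Hence $\rho>2R-|\xi|$, which allows at most $|\xi|$ values of $\rho$.

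Summed over the $R$ values of $\rho$, the number of entries of this path is therefore at most

$$2R+3\sum_\xi\min\{|\xi|,R\}\le 2R+12\gamma R\le14\gamma R .$$

So some $U_\rho$ is entered by at most $14\gamma q$ arcs of $D$. ∎

### 3.4 Decomposing the Network

**Lemma 7.** Let $D$ be $\lambda$-narrow, let $W$ be a set of $p\ge2$ vertices, and put $L=\log(p+1)$. There is a vertex set $A$ with $p/12\le|A\cap W|\le11p/12$ and $|\delta^+(A)|+|\delta^-(A)|\le7\lambda L$.

*Proof.* The *weight* of a set is its number of vertices in $W$. We construct a set $U$ of weight greater than $2p/3$ with $|\delta^-(U)|\le\lambda$, together with an ordered partition of $U$. Each part will have weight at most $5p/6$, and at most $2\lambda L$ arcs will lead from a part to an earlier part.

This suffices. Let $A$ be the shortest prefix of the partition that has weight at least $p/12$. Its weight is at most $11p/12$, and $|\delta^-(A)|\le\lambda+2\lambda L$. By (N1), at most $3\lambda+4\lambda L\le7\lambda L$ arcs cross the cut.

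If every strong component has weight at most $2p/3$, take $U=V(D)$ and order the strong components topologically. Otherwise, let $R$ be least such that some $B(v,R)$ has weight greater than $2p/3$. Then $R\ge1$, and we take $U$ from (N2). If $R<L$, the partition into single vertices works.

Let $R\ge L$. We grow regions as in [17]. As long as a vertex $x\in W\cap U$ is unassigned, we form a new part. By the choice of $R$, the weights of $B^+(x,R-1)$ and $B^-(x,R-1)$ sum to at most $5p/3$. Suppose that the first is at most $5p/6$. Let $D'$ be induced by the unassigned vertices of $U$, let $Z_\rho$ be the out-ball of radius $\rho$ around $x$ in $D'$, and put

$$\nu(\rho)=\lambda R/p+|E(D'[Z_\rho])| .$$

We have $\nu(R)\le(p+1)\nu(0)$. Hence some $\rho<R$ satisfies

$$\nu(\rho+1)\le2^{L/R}\nu(\rho)\le(1+L/R)\,\nu(\rho).$$

At most $\nu(\rho)L/R$ arcs of $D'$ leave $Z_\rho$. We make $Z_\rho$ a part and place it directly after the vertices that remain unassigned. If instead $B^-(x,R-1)$ is the light ball, we use in-balls, count entering arcs, and place the part directly before these vertices. The vertices left at the end form a part of weight zero.

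Every backward arc has been counted in one of the steps. There are at most $p$ steps, so their values $\nu(\rho)$ sum to at most $2\lambda R$. Thus there are at most $2\lambda L$ backward arcs. ∎

Put $\lambda=28\kappa t$ if $G$ is undirected or there are two stages, and $\lambda=70\kappa t^2$ otherwise. Let $w$ be the least positive integer with

$$14\lambda\log(w+1)+2\le w/12 .$$

Then $w=O(\lambda\log\lambda)$.

**Lemma 8.** Every instance of spread at most $\kappa$ has an optimal routing whose network has branchwidth at most $w$.

*Proof.* Take an optimal routing of the unit instance of Lemma 1, and let $H$ now denote its network in $G$. Lemmas 3–6 provide a $\lambda$-narrow digraph on a subdivision of $H$. For $W\subseteq V(H)$, restricting the cut of Lemma 7 to $V(H)$ gives an equally balanced cut with at most $7\lambda\log(|W|+1)$ edges of $H$.

Since $\partial E(H)=\emptyset$, it suffices to split every edge set $Y$ with $|Y|\ge2$ and $|\partial Y|\le w$. If $|\partial Y|\le w-2$, we split off any edge.

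Otherwise, take the cut $A$ for $W=\partial Y$. Let $Y_1$ contain the edges of $Y$ with both ends in $A$, and let $Y_2=Y\setminus Y_1$. Apart from ends of cut edges, $\partial Y_1$ lies in $W\cap A$ and $\partial Y_2$ lies in $W\setminus A$. Both boundaries therefore have size at most $11w/12+14\lambda\log(w+1)\le w-2$. In particular, neither part equals $Y$. ∎

### 3.5 The Dynamic Program

Let $s=w+2t$. A *state* is a tuple $Q=(Q_1,\dots,Q_t)$. Each $Q_i$ is a set of at most $s$ ordered pairs of distinct vertices, and at most $s$ vertices occur in all of $Q$. There are at most $n^s(s^2+1)^{st}$ states.

A *witness* for $Q$ consists of edge sets $E_1,\dots,E_t$ such that $E_i$ contains an $x$–$y$ path for each $(x,y)\in Q_i$. Its cost is $\sum_ef_e(\{i:e\in E_i\})$.

If a single edge $e$ leads from $x$ to $y$ for every pair $(x,y)$ in $Q$, we set $M_1(Q)=f_e(\{i:Q_i\ne\emptyset\})$. Otherwise, $M_1(Q)=\infty$. We then compute

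$$M_{j+1}(Q)=\min\Big\{M_j(Q),\ \min_{Q',Q''}\big(M_j(Q')+M_j(Q'')\big)\Big\}.$$

The inner minimum ranges over the states $Q',Q''$ such that each $Q_i$ lies in the transitive closure of $Q_i'\cup Q_i''$. We return $M_{|E|}(Q^*)$, where $Q_i^*=\{(r,z_i)\}$.

Witnesses for $Q'$ and $Q''$ unite to a witness for $Q$. By subadditivity, every finite entry thus comes with a witness of no greater cost, which we store with it. A witness for $Q^*$ contains a routing.

Conversely, take the routing and the decomposition of Lemma 8. For a part $Y$, let $Q(Y)_i$ consist of the pairs of ends of the maximal subpaths of $P_i$ in $Y$. These subpaths are vertex-disjoint, and their ends lie in $\partial Y$ or are ends of $P_i$. Hence $Q(Y)$ is a state. If $Y$ is split into $Y_1$ and $Y_2$, then $Q(Y_1),Q(Y_2)$ is an admissible pair for $Q(Y)$. Induction gives

$$M_{|Y|}(Q(Y))\le\sum_{e\in Y}f_e(\{i:e\in P_i\}).$$

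Since $Q(E(H))=Q^*$, the returned value is the optimum. The running time is cubic in the number of states, up to polynomial factors. We have proved the following.

**Theorem 1.** An MSSTP instance $I$ with $t$ terminals in total and spread at most $\kappa$ can be solved exactly in time $2^{(\kappa t)^{O(1)}}n^{O(\beta\log\beta)}|I|^{O(1)}$, where

- (a) $\beta=\kappa t$ for undirected graphs and any number of stages,
- (b) $\beta=\kappa t$ for directed graphs and two stages,
- (c) $\beta=\kappa t^2$ for directed graphs and any number of stages.

## 4 Limits to Improvements

We reduce from the binary constraint satisfaction problem (CSP). An instance has a simple graph $\Gamma$ with $m$ edges and no isolated vertices, a finite domain, and a set of allowed value pairs for each edge. It asks for values of the vertices that are allowed on every edge. CSP contains Clique, so it is NP-hard and W[1]-hard in $m$.

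The next lemma is a version for SH of a theorem of Marx [18]. The use of Beneš networks follows Curticapean et al. [5].

**Lemma 9.** Under SH, there is no $\varepsilon>0$ such that CSP instances $\Phi$ can be solved in time $2^{m^{O(1)}}|\Phi|^{O(m^{1-\varepsilon})}$.

*Proof.* Take a 3-CNF formula with $N$ clauses. Let $q=\Theta(N^\theta)$ be a power of two, where $0<\theta\le1/2$, and let $b=\lceil3N/q\rceil$. Pad the variable occurrences with dummies to a total of $qb$. List them once by clause and once by variable, and cut both lists into $q$ blocks of size $b$. The occurrences form a $b$-regular bipartite multigraph on the blocks. It splits into $b$ perfect matchings.

The Beneš network [1] has $O(q\log q)$ edges and realizes any perfect matching between its $q$ inputs and $q$ outputs by vertex-disjoint paths. We can therefore route all occurrences with at most $b$ paths through each vertex.

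A value of a vertex is a truth assignment to the occurrences routed through it. Adjacent vertices must agree on common occurrences. Constraints between consecutive inputs check the clauses. Constraints between consecutive outputs check that consecutive occurrences of a variable agree.

This CSP is equivalent to the formula. It has $m=O(q\log q)$ constraints and size $2^{O(N/q)}$. For small $\theta$, an algorithm as in the statement decides it in time $2^{O(N^{1-\theta\varepsilon/2})}$, where we may assume $\varepsilon<1$. ∎

### 4.1 Rigid Instances

We call an MSSTP instance *rigid* if

- all costs are positive and the optimal solution $(F^u)$ is unique,
- this solution buys no edge in two scenarios, and
- every $F^{\le u}$ is a forest when directions are ignored.

In a rigid instance, the request paths of a scenario $u$ with terminals form a tree $N^u$. Let $H$ be the union of these trees. A vertex $y$ of $H$ is *tied* if it is neither the root nor a terminal, and some edge at $y$ belongs to every $N^u$ that contains $y$. The *core* is the undirected subgraph of $H$ induced by the tied vertices.

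**Lemma 10.** Given a rigid instance, its optimal solution, and a minor model of $\Gamma$ in its core, any CSP on $\Gamma$ reduces in polynomial time to MSSTP. The scenario tree and the terminals are unchanged, and every new edge has the costs of an old edge.

*Proof.* Replace each tied vertex by one copy per value. Replace each edge by edges between all copies of its ends, with the same costs and direction. There are two exceptions. An edge inside a branch set of the model joins only copies with equal values. An edge that represents a constraint joins only allowed pairs. We ask for a solution that costs no more than the old optimum.

A satisfying assignment selects a copy of the old graph, and hence such a solution.

Conversely, such a solution projects to a feasible solution of the old instance of no greater cost. This must be $(F^u)$. Since costs are positive and no edge is bought twice, exactly one copy of each edge of $H$ is bought. A request path thus projects to a walk without repeated edges in the forest $F^{\le u}$, that is, to the old request path.

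It follows that the bought copies of the edges of $N^u$ form a connected graph. This graph has at most $|E(N^u)|+1$ vertices, so it contains exactly one copy of each vertex of $N^u$. At a tied vertex, all scenarios use the same copy, because they share an edge there. The selected values satisfy the CSP. ∎

In all constructions, there is one *port* for each pair of a vertex of $\Gamma$ and an incident edge. A port $x$ is an edge $x^-x^+$, and the ports are pairwise disjoint. The *vertex order* lists the ports so that those of each vertex are consecutive. The *edge order* does the same for the edges.

### 4.2 Two Stages

Take two paths that start at $r$ and traverse every port $x$ from $x^-$ to $x^+$. Path 1 uses the vertex order and path 2 the edge order. Before each port, each path visits a new vertex of its own, called a *connector*. After deleting $r$, the union of the paths still has $\Gamma$ as a minor. There are two second-stage scenarios, each of probability $1/2$.

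**Proportional costs.** For $k=1,2$, attach a new pendant terminal of scenario $k$ to every vertex of path $k$ other than $r$. Let $C_k$ be the edge set of the resulting tree. We have $t=12m$. Every edge costs 1 in the first stage and $6/5$ in the second.

Given a solution, let $E_k\subseteq F^0\cup F^k$ be a minimal tree that connects $r$ to $T^k$. An edge costs at least $3/5$ if it lies in one of these trees, and at least 1 if it lies in both. The solution therefore costs at least

$$\tfrac25\big(|E_1|+|E_2|\big)+\tfrac15|E_1\cup E_2| .$$

The tree $E_k$ contains all vertices of $C_k$ and some number $\varphi_k$ of connectors of the other path, each with degree two. So $|E_k|=|C_k|+\varphi_k$, and $E_k$ misses exactly $\varphi_k$ edges of $C_k$. The displayed bound thus exceeds its value at $(C_1,C_2)$ by at least $(\varphi_1+\varphi_2)/5$.

Hence the unique optimum buys the ports in the first stage and the rest of $C_k$ in scenario $k$. The instance is rigid, and all vertices of the two paths except $r$ are tied.

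**Two terminals.** Instead, append a single terminal to the end of each path. Scenario $k$ has weighted cost 1 on the $4m+1$ edges of its path that are not ports, and $4m+2$ on all other edges. In the first stage, a port costs $1/(4m)$ and any other edge costs $20m$. The spread is at most $4m+2$.

Buying the ports first and completing each path in its scenario costs $8m+5/2$. So an optimal first stage contains only ports. Each scenario then pays at least $4m+1$. It pays at least $4m+2$ unless it buys exactly the non-port edges of its own path. The described solution is therefore the unique optimum. The instance is rigid and has the same core as before.

Both instances remain rigid if we direct all edges along the paths and towards the terminals.

### 4.3 Directed Graphs with More Stages

We now encode $q^2$ constraints with $O(q)$ terminals. Let $q=\max\{2,\lceil\sqrt m\rceil\}$. Pad $\Gamma$ with disjoint edges until it has $q^2$ edges, and index them by the pairs $(j,l)\in\{1,\dots,q\}^2$. Put $\Lambda=20q^5$. The graph has *hubs* $h_0,\dots,h_q$ and the following parts.

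- The *spine* is a directed path through all ports in the vertex order. Each port has length $1/(4q)$. It is followed by a *link*, an arc of length $4q^3$ to the next port or to a new last vertex.
- For $1\le j\le q$, *ramp* $j$ is a path $y_{j,q},\dots,y_{j,1},h_j$. The arc leaving $y_{j,l}$ has length $\Lambda^l$.
- *Lane* $(j,l)$ starts at $h_{j-1}$, traverses the two ports of edge $(j,l)$, and ends at $y_{j,l}$. It first visits the port that comes later on the spine. It has three new arcs, each of length $(2q-l)/3$.

There are $2q+1$ leaf scenarios, each with an origin and a destination. The *spine scenario* goes from the first to the last vertex of the spine. *Ramp scenario* $j$ goes from $y_{j,q}$ to $h_j$. Each of $q$ *travellers* goes from $h_0$ to $h_q$.

Every leaf also gets a new vertex, with an *access arc* from $r$ and an arc of length 1 to its origin. The common length of the access arcs is fixed below. The terminals of a leaf are its new vertex and its destination, so $t=4q+2$.

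Scenario 0 has two children, the spine scenario and the top of a chain $v_1,\dots,v_q$. Traveller $i$ is a child of $v_i$, and the ramp scenarios are children of $v_q$. The weighted cost of an arc is its length times the rate of the scenario. With $\mu_i=\Lambda^{-i}/(2q)$, the rates are as follows.

| Scenario | 0 | spine | $v_i$ | ramp | traveller |
|---|---|---|---|---|---|
| Rate | $6q$ | $6q-\frac12$ | $3q+\mu_i$ | $3q$ | $1$ |

We choose the probabilities of siblings in proportion to their rates. The costs are then proportional. Prices never fall over time, since the rates of the children of a scenario sum to at least its own rate.

Per unit of length, an arc costs

- $k$ if it is used by $k$ travellers only,
- $3q+\mu_i$ if it is used by one ramp scenario and some travellers, of which $i$ is the first,
- $6q$ if it is used by the spine scenario and any other leaf.

In the *intended routing*, every leaf uses its own access arc, the spine and ramp scenarios follow their paths, and traveller $i$ takes the lanes $(1,i),\dots,(q,i)$. Let $C$ be its cost without the journeys of the travellers from $h_0$ to $h_q$. Between $h_{j-1}$ and $h_j$, the travellers add $\sum_l(2q-l)$ on the new lane arcs, $\sum_l\mu_l\Lambda^l=1/2$ on the ramp, and $1/4$ on the ports. The intended routing therefore costs less than $C+2q^3$.

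**Lemma 11.** For a suitable length of the access arcs, of polynomial encoding size, this instance is rigid and its core has $\Gamma$ as a minor.

*Proof.* Consider an optimal routing. Every leaf needs its own access arc. A second leaf on this arc raises its cost by at least $\mu_q$ per unit of length. We choose the length so that this increase exceeds the cost of the intended routing outside the access arcs. Then no access arc is shared, and every leaf travels from its origin to its destination.

The ramp scenarios have no choice, since every $y_{j,l}$ has out-degree one.

A path that starts along the spine and leaves it either returns to a port that it has already visited or enters a ramp. If the spine scenario used a ramp arc, the cost on the ramps would rise by at least $3q\Lambda=60q^6$. The whole spine contributes at most $6q\cdot9q^5=54q^6$ to $C$, so the total would exceed $C+2q^3$. Hence the spine scenario follows the spine.

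A traveller on a link would now add $4q^3/2=2q^3$, which is too much. So each traveller chooses one lane between each two consecutive hubs. The additional cost is a sum of separate terms, one for each $j$.

If traveller $i$ chooses a lane $(j,l)$ with $l>i$, it causes an additional cost of at least $\mu_i\Lambda^l\ge10q^4$ on the ramp. This is again too much. So every traveller $i$ chooses some $l\le i$. If one of them chooses $l<i$, the new lane arcs for this $j$ cost at least 1 more than intended, while at most $3/4$ is saved on the ramp and the ports. The intended routing is thus the unique optimal routing.

Each of its arcs has a unique cheapest purchase. Ports are bought in scenario 0, the arc leaving $y_{j,l}$ is bought in $v_l$, and every other arc is bought by the only leaf that uses it. For a leaf $u$, the set $F^{\le u}$ consists of its path, of ramps or final parts of ramps, and of isolated ports. This is a forest.

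Both ends of every port are tied. The core contains the spine up to the end of the last port and the middle arc of every lane. Contracting the stretch of the spine that belongs to each vertex yields a supergraph of $\Gamma$. ∎

**Three stages.** Merge $v_1,\dots,v_q$ into one scenario of rate $3q+\mu_q$. Let traveller $i$ pay twice the length on the new arcs of all lanes $(j,l)$ with $l\ne i$. There are now three stages, and the spread is at most 2.

The travellers together pay at most $2q<3q$ per unit of length, so their costs on the new lane arcs still add up. In the intended routing, they add at most $1/2$ on each ramp. The proof of Lemma 11 is therefore unchanged up to the choice of lanes. A wrong lane costs traveller $i$ at least $2q\ge(2q-i)+1$, while at most $3/4$ can be saved for this $j$. So the intended routing is again the unique optimal one. All ramps are now bought in the merged scenario, and every $F^{\le u}$ is still a forest. The instance is rigid and has the same core.

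All four constructions take polynomial time. Lemmas 9 and 10 give the following result.

**Theorem 2.** Let $\varepsilon>0$.

- (a) MSSTP is W[1]-hard in $t$, even with two stages, two equally likely second-stage scenarios, unit first-stage costs, and inflation factor $6/5$. Under SH, this case has no algorithm with running time $2^{t^{O(1)}}|I|^{O(t^{1-\varepsilon})}$.
- (b) Under SH, directed MSSTP has no algorithm with running time $2^{t^{O(1)}}|I|^{O(t^{2-\varepsilon})}$. This holds for proportional costs with $O(t)$ stages, and also for spread 2 with three stages.
- (c) With unbounded spread, MSSTP is NP-hard for two stages and $t=2$. Under SH, this case has no algorithm with running time $2^{\kappa^{O(1)}}|I|^{O(\kappa^{1-\varepsilon})}$.

Parts (a) and (c) hold for both undirected and directed graphs.

## 5 Extensions

### 5.1 MSSTP without a Root

In Section 3, only Lemma 5 uses that the requests have a common source. Parts (a) and (c) of Theorem 1 therefore hold if each of the $t$ requests asks for a path between two arbitrary vertices. This covers Steiner trees without a root [10], as well as the multistage Steiner forest and directed Steiner network problems.

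### 5.2 Prize-Collecting MSSTP

Suppose that terminals are optional and earn a nonnegative profit when connected, as in [16]. We solve MSSTP for each subset of the requests and subtract its expected profit. This multiplies the running times of Theorem 1 by $2^t$.

### 5.3 Graphs with an Excluded Minor

Campbell et al. [3, Corollary 10] proved the following for every fixed $h$. If every subgraph of radius at most $R$ of a $K_h$-minor-free graph has at most $cR$ vertices, for all $R\ge1$, then the graph has treewidth $O(c)$.

For $h\ge4$, subdividing edges creates no $K_h$ minor. By Lemma 3, their result applies to the subdivided network with $c=3\kappa t$. Branchwidth is at most treewidth plus one [20]. Hence the exponent in Theorem 1(a) drops to $O(\kappa t)$ on undirected graphs that exclude a fixed minor.

## 6 Conclusion and Outlook

For fixed spread, the stochastic Steiner tree problem is polynomial for every fixed total number of terminals, however many stages there are. Under SH, the best exponent is $t^{1\pm o(1)}$ for undirected graphs and $t^{2\pm o(1)}$ for directed graphs. The connected first stage in [16] is essential for fixed-parameter tractability unless FPT = W[1].

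We do not know whether the logarithmic factor in Theorem 1 is needed. Our lower bounds treat $\kappa$ and $t$ separately, so the product $\kappa t^2$ might also be improvable. Finally, for directed graphs with exactly proportional costs and a fixed number of at least three stages, our bounds leave the exponent between roughly $t$ and $t^2$.
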